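# Minimax Rates for the Censored Gram Matrix in Sparse Left-Censored Regression with Bounded Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals in left-censored median regression are built from the inverse of $\Sigma(\beta^*)=E[x^\top x\,1\{x\beta^*>0\}]$. Bradic and Guo (2016) state rates for a sparse row of this inverse that do not involve the sparsity $s$ of $\beta^*$. We determine the minimax rates. We assume bounded covariates and regression function, independent errors whose density is bounded above and is bounded below near the median, a margin condition, and Powell's eigenvalue condition. For $p\ge n$, $s\ge2$, $s^2\le p^{1-\nu}$ and $s\log p\le\sqrt n$, the entrywise rate for $\Sigma(\beta^*)$ is
$$\rho_n=\min\Big\{s\sqrt{\tfrac{\log p}{n}},\ \big(\tfrac{s\log p}{n}\big)^{2/5}\Big\}.$$
A row of the inverse with $q\ge 2$ nonzero entries and $\ell_1$ norm of order $R\in[1,\sqrt q]$ has $\ell_1$ rate $R\min\{q\rho_n,1\}$. The minimax excess risk for predicting whether a response is censored is $\rho_n^2$. The lower bounds hold for known design and error distributions. A variant of the construction shows that no estimator attains the rates stated by Bradic and Guo under their conditions.

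## 1. Introduction

An assay with a detection limit reports that limit whenever the true value lies below it. Expenditures and hours of work pile up at zero in the same way. When many covariates are recorded, the usual model for such data is
$$y=\max\{0,\ x\beta^*+\varepsilon\},\tag{1}$$
where $x\in\mathbb R^p$ is a row vector, $\beta^*$ has at most $s$ nonzero entries, and $\varepsilon$ has median zero. Median-based inference relies on the units in $G^*=\{x:x\beta^*>0\}$ and on their Gram matrix
$$\Sigma(\beta^*)=E\big[x^\top x\,1\{x\in G^*\}\big].$$
Its inverse is proportional to the asymptotic covariance of Powell's estimator [19]. It also gives the direction of the bias correction in the one-step estimator of Bradic and Guo [5].

Unlike an ordinary Gram matrix, $\Sigma(\beta^*)$ depends on the regression parameter. Theorem 6(i)–(iii) of [5] nevertheless gives rates that are free of $s$. If row $j$ of the inverse has $s_j$ nonzero off-diagonal entries, the stated rates are $s_j^a\sqrt{\log p/n}$. Here $a=1$ for the nodewise regression coefficients, $a=2$ for their residual variance, and $a=3$ for the row itself. The first of these is presented as matching the uncensored model.

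This paper finds the best possible rates. Under the conditions of Section 3, which include bounded covariates and $s\log p\le\sqrt n$, the conclusions are as follows.

- **Dependence on $s$ is unavoidable.** The entrywise rate for $\Sigma(\beta^*)$ is $\rho_n$. Up to $s=(n/\log p)^{1/6}$, this exceeds the usual rate $\sqrt{\log p/n}$ by a full factor $s$. Beyond that point the rate is $(s\log p/n)^{2/5}$.
- **The cubic dependence on the row sparsity $q$ can be improved.** When $q\rho_n\le1$, the $\ell_1$ rate is $q\rho_n$ for rows of bounded $\ell_1$ norm and $q^{3/2}\rho_n$ in general.
- **A rate-optimal initial estimator is not enough.** Plugging one in can give an error of order $\min\{s\sqrt{\log p/n},(s\log p/n)^{1/3}\}$. We reach $\rho_n$ by refitting on nested slabs around the boundary of $G^*$.

The lower bounds remain valid if the uncensored responses are revealed. The cost therefore comes from the way censoring defines the target.

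### 1.1. Related Work

Müller and van de Geer [18] analyzed the penalized version of Powell's estimator. Later work treats the penalized Tobit likelihood [13] and inference for censored quantile processes [11]. These papers concern the coefficients. For fully observed data, sparse precision matrices can be estimated at rate $Rq\sqrt{\log p/n}$ [7], and the minimax theory is in [8]. Estimation of a Gaussian truncated to an unknown half-space is studied in [16]. There the half-space is the support of the sample, whereas here it is seen only through noisy responses. We know of no earlier minimax result for $\Sigma(\beta^*)$.

Estimating $G^*$ is a classification problem under a margin condition, and two bounds are standard for plug-in rules [2]. The $L_2$ error of the regression fit gives excess risk $(s\log p/n)^{2/3}$, as in [1, 20]. The $\ell_1$ error of the coefficients gives $s^2\log p/n$, which is the argument used for sparse bandits [4]. Under our conditions, Theorem 1 shows that the second bound is sharp for small $s$, and that for larger $s$ both are improved by the sharp rate $(s\log p/n)^{4/5}$.

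Several tools are borrowed. Localization to shrinking regions around a decision boundary comes from active learning [3, 17], and was combined with $\ell_1$ constraints in [21]. Running ordinary quantile regression on a subsample where censoring is inactive is the idea of [9]. Our linear program for the inverse is a penalized form [14] of the CLIME estimator [7]. The lower bound uses the chi-square method for sparse mixtures [12]. It also builds on the fact that the sum of the coordinates of a sparse vector is hard to estimate [6, 10]. The new parts are a two-level prior tied to the censoring boundary and the matching analysis of the refitting scheme.

### 1.2. Organization of the Paper

Section 2 describes the estimators. Section 3 gives the conditions, the supporting lemmas and the minimax rates. Section 4 treats more regular designs and the example that contradicts the rates in [5]. The theorems are proved in Appendix A and the lemmas in Appendix B.

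## 2. Boundary Refitting for Left-Censored High-Dimensional Models

### 2.1. Left-Censored Linear Model

We observe $n$ independent copies of $(x,y)$ from (1). Write $\mu=x\beta^*$, and let $F$ and $f$ be the distribution function and density of $\varepsilon$. The symbol $P$ denotes probability or expectation over a new observation, with all estimators held fixed. The symbol $\mathbb E$ denotes expectation over the data.

Put $\Sigma=\Sigma(\beta^*)$ and $\omega=\Sigma^{-1}e_1$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$, and $K$ is the constant in the conditions of Section 3. We use three rates:
$$r_n=\sqrt{s\log p/n},\qquad d_n=C_1s\sqrt{\log p/n},\qquad \rho_n=\min\{s\sqrt{\log p/n},\ r_n^{4/5}\},$$
where $C_1\ge1$ is a constant.

### 2.2. Challenges of Plug-in Estimation

For any $\hat\beta$, the entries of $\Sigma(\hat\beta)-\Sigma$ are controlled by the probability that $x\hat\beta$ and $\mu$ differ in sign. A fit to the whole sample pays little attention to the few observations near the boundary. An error of size $w$ on a slab of probability $w$ adds only $w^3$ to its squared prediction error, but can mislabel the entire slab. A prediction error of order $r_n$ therefore allows $w$ as large as $r_n^{2/3}$.

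Refitting on the slab does better. The slab contains about $nw$ observations. Regression over an $\ell_1$ ball of radius $d_n$ then has conditional mean squared error of order $d_n\sqrt{\log p/(nw)}\asymp r_n^2/\sqrt w$. The slab can be narrowed as long as this is below $w^2$, that is, until $w\asymp r_n^{4/5}$.

### 2.3. Boundary Refitting

Split the sample into four parts of size $\lfloor n/4\rfloor$. The first part gives an initial estimator.

**Condition (I).** *With probability at least $1-1/n$, we have $\|\hat\beta-\beta^*\|_1\le d_n$ and $P[(x\hat\beta-\mu)^2\,1\{\mu\ge1/8\}]\le C_1r_n^2$.*

Lemma 1 constructs such an estimator. If $s\sqrt{\log p/n}\le r_n^{4/5}$, set $\hat G=\{x:x\hat\beta>0\}$. Otherwise proceed as follows.

Near the boundary the median is affected by censoring, so we use the higher quantile level $\alpha=F(1/2)$. Among the observations in the second part with $x_i\hat\beta\ge1/4$, let $\hat\alpha$ be the fraction with $y_i\le x_i\hat\beta+1/2$. Put $\hat\alpha=0$ if there are none. Let $\phi(u)=u(\hat\alpha-1\{u<0\})$ be the check loss.

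Put $w_l=2^l\rho_n$, and let $L$ be the least integer with $w_L\ge Kd_n$. From the third part take disjoint batches $\mathcal I_1,\dots,\mathcal I_L$ of sizes $n_l=\lfloor2^{-l/2}n/12\rfloor$. Start from $T_L=\{x:|x\hat\beta|\le w_L\}$. For $l=L,\dots,1$, compute
$$\hat\beta_l\in\arg\min_{\|\beta-\hat\beta\|_1\le d_n}\ \sum_{i\in\mathcal I_l}1\{x_i\in T_l\}\,\phi(y_i-\tfrac12-x_i\beta),\qquad T_{l-1}=\{x\in T_l:|x\hat\beta_l|\le w_{l-1}\}.\tag{2}$$
Each point is labeled by the fit that removes it from the slabs:
$$\hat G=\{x:x\hat\beta>w_L\}\ \cup\ \bigcup_{l=1}^L\{x\in T_l:x\hat\beta_l>w_{l-1}\}.$$

### 2.4. Estimation of the Gram and Precision Matrices

Let $\hat\Sigma$ be the average of $x_i^\top x_i1\{x_i\in\hat G\}$ over the fourth part. When $\|\omega\|_0\le q$ and $\|\omega\|_1\le KR$, estimate $\omega$ by
$$\hat\omega\in\arg\min_{\|v\|_1\le KR}\Big\{\|\hat\Sigma v-e_1\|_\infty+\frac{\|v\|_1}{4Kq}\Big\}.\tag{3}$$

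**Remark 1.** Problems (2) and (3) are linear programs, while the initial estimator of Lemma 1 uses exhaustive search. The procedure takes $s,q,R$ and $K$ as known. We make no claim of adaptation.

## 3. Theoretical Results

Fix $K\ge100$ and $\nu\in(0,1)$. All constants, including those implied by $\asymp$, depend only on $K$ and $\nu$. All statements are for $n\ge n_0(K,\nu)$.

**Condition (X).** *Almost surely $\|x\|_\infty\le K$ and $|x\beta^*|\le K$. Moreover $\|\beta^*\|_0\le s$.*

**Condition (E).** *The error is independent of $x$ and has median zero. Its density satisfies $f\le K$ on $\mathbb R$ and $f\ge1/K$ on $[-1,1]$.*

**Condition (M).** *For all $z>0$, $P(|x\beta^*|\le z)\le Kz$.*

**Condition (EV).** *The smallest eigenvalue of $P[x^\top x\,1\{x\beta^*\ge1/2\}]$ is at least $1/K$.*

Bounded covariates, independent errors and a margin condition are also assumed in [5]. Condition (EV) is Powell's eigenvalue condition [19], with the threshold $1/2$ fixing the units. It gives $\Sigma\succeq I/K$.

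Let $\mathcal P(s)$ be the class of models (1) that satisfy these four conditions. Let $\mathcal P(s,q,R)$ be the subclass with $\|\omega\|_0\le q$ and $\|\omega\|_1\le KR$. Since $\|\omega\|_2\le K$, the last restriction is automatic when $R=\sqrt q$.

**Condition (D).** *The dimensions satisfy $p\ge n$, $s\ge2$, $s^2\le p^{1-\nu}$ and $s\log p\le\sqrt n$.*

Under (D),
$$\sqrt{\log p/n}\le r_n\le\rho_n\le s\sqrt{\log p/n}\le(\log n)^{-1/2},$$
so we may assume $Kd_n\le1/8$.

### 3.1. Accuracy of the Refitting Steps

**Lemma 1.** *Assume (D). For a suitable $C_1$, there is an estimator that satisfies (I) throughout $\mathcal P(s)$. For any such estimator there is an event $\mathcal A$, determined by the first two parts of the sample and of probability at least $1-2/n$, on which both bounds in (I) hold and $|\hat\alpha-\alpha|\le Cr_n$.*

The next lemma shows that restricting the fit to a set $T$ gains a factor $\sqrt{P(T)}$.

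**Lemma 2.** *Assume (D), take a model in $\mathcal P(s)$, and fix an outcome in $\mathcal A$. Let $T\subset\{x:|x\hat\beta|\le2Kd_n\}$ be fixed. Let $\tilde\beta$ solve the program in (2) for the set $T$ and $n'\le n$ new observations. Then*
$$\mathbb E\,P\big[1_T\,(x\tilde\beta-\mu)^2\big]\le C_2\,r_n^2\sqrt{P(T)\,n/n'}.$$

The passage from $\hat\Sigma$ to $\hat\omega$ is deterministic.

**Lemma 3.** *Take a model in $\mathcal P(s,q,R)$ and put $\eta=\|\hat\Sigma-\Sigma\|_{\max}$. Then*
$$\|\Sigma\hat\omega-e_1\|_\infty\le4KR\eta,\qquad\|\hat\omega-\omega\|_1\le16K^2Rq\eta,\qquad|\hat\omega_1-\omega_1|\le4K^2R^2\eta.$$

### 3.2. A Least Favorable Design

Fix integers $m,\ell,N,J\ge1$ and $q\ge2$ with $q+1+mN\ell J\le p$. Fix $\theta\in[0,1]$ and $\lambda>0$ with $\lambda m\ell\le1/2$. Put $t=\lambda\ell\sqrt m$ and $k=\lceil\sqrt m\rceil$, and fix $\pi\in(0,t]$. A *sign* is a uniform variable on $\{-1,1\}$.

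The covariate vector is $x=(U,V,W)$, padded to length $p$ with independent signs. Here $U\in\mathbb R^q$, $V\in\mathbb R$, and $W$ is indexed by $(a,g,i,j)\in[m]\times[N]\times[\ell]\times[J]$. The coordinates of $W$ that share $(a,g)$ form a *group*. There are two strata, and within each the parts $U,V,W$ are independent.

- **Bulk, with probability $1-\pi$.** The variable $V$ is uniform on $[-2,-1]\cup[1,2]$. The coordinates of $W$ are independent signs. For independent signs $\xi_1,\dots,\xi_q$, we set $U_i=\xi_i$ for $i\ge2$ and $U_1=\xi_1-\theta\,\mathrm{sign}(\xi_2+\dots+\xi_q)$, with $\mathrm{sign}(0)=0$.
- **Boundary, with probability $\pi$.** Here $V=-\lambda\ell(I+I')$, where $I$ is uniform on $\{0,\dots,k-1\}$ and $I'$ is independent and uniform on $[1/4,3/4]$. All coordinates in a group equal one common sign, and different groups are independent. The vector $U$ is a sign times $\mathbf 1=(1,\dots,1)$.

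The errors are standard normal. The null parameter $\beta^0$ is the unit vector on the coordinate $V$. The alternatives are $\beta^0+\delta$, where
$$\delta=\lambda\sum_{a=1}^m\sum_{i=1}^{\ell}e_{(a,\,g_a,\,i,\,j_{a,i})}.$$
Under the prior, the indices $g_a\in[N]$ and $j_{a,i}\in[J]$ are independent and uniform.

On the bulk, $x\delta$ has standard deviation $\lambda\sqrt{m\ell}$. On the boundary, the $\ell$ terms in each group add coherently, and the standard deviation is larger by a factor $\sqrt\ell$. The random $j_{a,i}$ hide $\delta$ from the bulk observations. The random $g_a$ hide it from the boundary observations.

**Lemma 4.**

*(a) All these models belong to $\mathcal P(m\ell+1)$.*

*(b) There is a number $b\in[\pi/50,\pi]$, the same for every $\delta$, such that $P(G^*)$ is larger by $b$ under each alternative than under the null. The matrix $\Sigma$ has no nonzero entries between $U$ and the other coordinates. Its $U$-block is a matrix $A$ under the null and $A+b\mathbf 1\mathbf 1^\top$ under each alternative.*

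*(c) If $1\le R\le\sqrt q$ and $\theta=R/\sqrt q$, all the models belong to $\mathcal P(m\ell+1,q,R)$. The value $\omega^0$ of $\omega$ under the null and its common value $\omega^1$ under the alternatives satisfy*
$$\|\omega^0-\omega^1\|_1\ge cR\min\{q\pi,1\},\qquad|\omega_1^0-\omega_1^1|\ge\frac{cR^2\pi}{1+q\pi}.$$

**Lemma 5.** *Consider $n$ observations of $(x,\ x\beta^*+\varepsilon)$. The chi-square divergence of the mixture of alternatives from the null satisfies*
$$\log(1+\chi^2)\le9n\lambda^4m^2\ell^2+9n\pi t^4+\frac mN\Big[e^{n\pi\lambda^2\ell^2}\Big(1+\frac{e^{n\lambda^2}-1}{J}\Big)^{\ell}-1\Big].\tag{4}$$

### 3.3. Estimation of the Censoring Boundary

A set $G$ defines the rule that predicts $y>0$ when $x\in G$. The Bayes rule is $G^*$, and the excess misclassification probability of $G$ is
$$\mathcal E(G)=P\big[\,|2F(-\mu)-1|\,1_{G\triangle G^*}\big].$$

**Theorem 1.** *Under (D),*
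$$\inf_{\tilde G}\sup_{\mathcal P(s)}\mathbb E\,P(\tilde G\triangle G^*)\asymp\rho_n,\qquad\inf_{\tilde G}\sup_{\mathcal P(s)}\mathbb E\,\mathcal E(\tilde G)\asymp\rho_n^2.$$
*The set $\hat G$ attains both rates. The lower bounds hold even if the design distribution is known, the errors are known to be standard normal, and the uncensored responses are observed.*

**Remark 2.** Condition (I) does not make the plug-in estimator optimal. In Section 3.2 take $m=N=J=1$, $\ell=s-1$ and
$$\pi=t=\tfrac12\min\{s\sqrt{\log p/n},\ r_n^{2/3}\}.$$
Let $\beta^*=\beta^0$ and $\hat\beta=\beta^0+\delta$. Then $\|\delta\|_1=t\le d_n$ and $P(x\delta)^2\le t^2/\ell+t^3\le r_n^2$. By Lemma 4(b), an entry of $\Sigma(\hat\beta)-\Sigma$ is at least $t/50$. This is of larger order than $\rho_n$ when $s\gg(n/\log p)^{1/6}$. The example concerns what (I) implies. It does not determine the behavior of any particular penalized estimator.

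### 3.4. Estimation of the Gram Matrix and Its Inverse

**Theorem 2.** *Assume (D), and let $2\le q\le p/2$ and $1\le R\le\sqrt q$. Then*

$$\text{(i)}\quad\inf_{\tilde\Sigma}\sup_{\mathcal P(s)}\mathbb E\|\tilde\Sigma-\Sigma\|_{\max}\asymp\rho_n,$$

$$\text{(ii)}\quad\inf_{\tilde\omega}\sup_{\mathcal P(s,q,R)}\mathbb E\|\tilde\omega-\omega\|_1\asymp R\min\{q\rho_n,1\},$$

$$\text{(iii)}\quad\inf_{\tilde\omega_1}\sup_{\mathcal P(s,q,R)}\mathbb E|\tilde\omega_1-\omega_1|\asymp\min\{R^2\rho_n,1\}.$$

*These rates are attained by $\hat\Sigma$, by $\hat\omega$, and by $\hat\omega_1$ truncated to $[0,K]$. The lower bounds hold with the side information of Theorem 1. The lower bound in (i) holds for the single entry $\Sigma_{12}$.*

The entry $\omega_1$ is the design factor in Powell's asymptotic variance $\omega_1/(4f(0)^2)$. A common sparsity bound for $\beta^*$ and $\omega$ gives the following thresholds. No tail condition is imposed on $x\omega$.

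**Corollary 1.** *Let $n\to\infty$ under (D), and consider the classes $\mathcal P(s,s,\sqrt s)$. The minimax risk for $\omega_1$ tends to zero if and only if $s=o((n/\log p)^{2/7})$. The minimax $\ell_1$ risk for $\omega$ tends to zero if and only if $s=o((n/\log p)^{4/19})$.*

**Remark 3.** These lower bounds do not contradict the coverage statements in [5]. One term in the Bahadur representation there is $\sqrt n\,(e_1-\Sigma\hat\omega)^\top(\hat\beta-\beta^*)$. With the estimator (3), Lemma 3 and Theorem 2(i) show that this term is $O_P(R\rho_ns\sqrt{\log p})$, hence $O_P(Rs^2\log p/\sqrt n)$. The corresponding bound in [5] is $\bar s^4\log p/\sqrt n$, where $\bar s=s\vee\max_js_j$.

## 4. Well-Conditioned and Sub-Gaussian Designs

The class $\mathcal P(s)$ places no upper bound on the eigenvalues of the design. Adding one changes the rate by at most a power of $\log p$. Sub-Gaussian tails in every direction change the exponent, but a factor $\sqrt s$ remains.

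**Theorem 3.** *Assume (D). Consider the minimax risk under either of the losses $P(\tilde G\triangle G^*)$ and $\|\tilde\Sigma-\Sigma\|_{\max}$.*

*(i) On the subclass of $\mathcal P(s)$ with $P[x^\top x]\preceq KI$, it lies between $c\min\{s/\sqrt n,(s/n)^{2/5}\}$ and $C\rho_n$.*

*(ii) On the subclass with $P(|xv|>u)\le2e^{-u^2/K^2}$ for all $u>0$ and all unit vectors $v$, it lies between $cr_n$ and $Cr_n\sqrt{\log n}$.*

We now return to the conditions of [5]. Let $\gamma^*_{(j)}$ and $\tau_j^2$ be the coefficient vector and residual variance in the population regression of coordinate $j$ of $x1\{x\in G^*\}$ on the other coordinates. Three of the conditions need interpretation:

- We read the lower bound on the error density as holding on compact sets, since it cannot hold on all of $\mathbb R$.
- We read the norm in the margin condition as $\|x\|_\infty$, as in the proof of Lemma 2 of [5].
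- We require the censoring condition, which concerns the random design matrix, to hold with probability tending to one.

**Theorem 4.** *Let $s\to\infty$, $n=s^{10}$ and $p=n^2$. There are finite families of models with standard normal errors and bounded, uniformly sub-Gaussian designs that satisfy the assumptions of [5, Theorem 6], read as above, with $s_1=1$ and $\max_js_j\le s$. They have the following property.*

*Take any estimator of $\gamma^*_{(1)}$, of $\tau_1^2$, or of the first row of $\Sigma^{-1}$. For some model in the family, its $\ell_1$ error is at least $c\sqrt{s/(n\log n)}$ with probability at least $1/4$.*

**Remark 4.** For these models, parts (i)–(iii) of [5, Theorem 6] assert errors of order $\sqrt{\log n/n}$. This is smaller than the lower bound by a factor of order $\sqrt s/\log n\to\infty$, so those three assertions fail as stated in the 2016 text. Lemma 1 of [5] bounds a centered process of indicators, but the proof of Lemma 3 of [5] applies it to an uncentered one. The omitted mean comes from the region where $x\hat\beta$ and $x\beta^*$ differ in sign.

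## Appendix A. Proofs of Main Theorems

We use Le Cam's bound in the following form. Suppose that a parameter takes one value under the null and another value, at distance $D$, under all alternatives. If $\chi^2\le1$, the total variation distance between the null and the mixture is at most $1/2$. Every estimator then has error at least $D/2$ with probability at least $1/4$ under one of the models. The censored data are a function of the data in Lemma 5, so the bound applies to them too.

### Proof of Theorem 1

Conditions (X) and (E) give
$$2|\mu|/K^2\le|2F(-\mu)-1|\le2K|\mu|.\tag{5}$$

**Upper bounds.** Both losses are at most one. The complement of $\mathcal A$ therefore contributes at most $2/n\le2\rho_n^2$. Condition on an outcome in $\mathcal A$.

Suppose first that $\rho_n=s\sqrt{\log p/n}$. Then $\hat G\triangle G^*\subset\{|\mu|\le Kd_n\}$, and both bounds follow from (M) and (5).

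Now suppose that the refitting is used, so that $r_n^2=\rho_n^{5/2}$. We have $L\ge1$, $w_L\le2Kd_n$ and $2^L\le1/\rho_n\le\sqrt n$. Hence $n_l\ge c2^{-l/2}n$. Define
$$p_l=\mathbb E\,P(T_l),\qquad\mathsf e_l=\mathbb E\,P\big[1_{T_l}(x\hat\beta_l-\mu)^2\big].$$
The set $T_l$ is independent of the batch $\mathcal I_l$. Lemma 2 and Jensen's inequality give
$$\mathsf e_l\le C_3\,\rho_n^{5/2}\,2^{l/4}\sqrt{p_l}.\tag{6}$$
On $T_{l-1}$, either $|\mu|\le2w_{l-1}$ or $|x\hat\beta_l-\mu|>w_{l-1}$. Therefore
$$p_{l-1}\le2Kw_{l-1}+\mathsf e_l/w_{l-1}^2.\tag{7}$$

Choose $C_4$ with $C_4\ge2K+4C_3\sqrt{C_4}$. We claim that $p_l\le C_4w_l$ for all $l$. This holds for $l=L$, because $T_L\subset\{|\mu|\le2w_L\}$. If it holds for some $l\ge1$, then (6) gives
$$\mathsf e_l\le C_3\sqrt{C_4}\,\rho_n^3\,2^{3l/4}.\tag{8}$$
By (7),
$$p_{l-1}\le2Kw_{l-1}+4C_3\sqrt{C_4}\,\rho_n2^{-5l/4}\le C_4w_{l-1}.$$
This proves the claim, and (8) holds for every $l\ge1$.

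No point outside $T_L$ is mislabeled, since $|x\hat\beta-\mu|\le Kd_n\le w_L$. A mislabeled point of $T_l\setminus T_{l-1}$ satisfies $|x\hat\beta_l-\mu|\ge\max\{w_{l-1},|\mu|\}$. On $T_0$ we have
$$|\mu|\le w_0+|x\hat\beta_1-\mu|\le2w_0+(x\hat\beta_1-\mu)^2/w_0.$$
It follows that
$$\mathbb E\,P(\hat G\triangle G^*)\le p_0+\sum_{l=1}^L\frac{\mathsf e_l}{w_{l-1}^2}\le C\rho_n\sum_{l\ge0}2^{-5l/4},$$
$$\mathbb E\,P\big[|\mu|1_{\hat G\triangle G^*}\big]\le2w_0p_0+\frac{\mathsf e_1}{w_0}+\sum_{l=1}^L\frac{\mathsf e_l}{w_{l-1}}\le C\rho_n^2\sum_{l\ge0}2^{-l/4}.$$
Together with (5), these are the upper bounds.

**Lower bounds.** Put $c_0=\sqrt\nu/4$, $\Lambda=\log p$ and $Z=\lceil p^{\nu/4}\rceil$. In Section 3.2 choose
$$\lambda=c_0\sqrt{\Lambda/n},\qquad\ell=\min\Big\{s-1,\ \big\lfloor(s\Lambda/n)^{-1/5}\big\rfloor\Big\},\qquad m=\Big\lfloor\frac{s-1}{\ell}\Big\rfloor,$$
$$N=mZ,\qquad J=\ell Z,\qquad\pi=t.\tag{9}$$
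Then $s/4\le m\ell\le s-1$ and $\lambda m\ell\le c_0$. Also $mN\ell J\le s^2Z^2\le4p^{1-\nu/2}$. The construction is therefore available for every $q\le p/2$ and every $\theta$.

Since $t=\lambda\sqrt\ell\sqrt{m\ell}$, we have
$$\frac{c_0}{\sqrt8}\,\rho(\Lambda)\le t\le c_0\,\rho(\Lambda),\qquad\text{where }\rho(\Lambda)=\min\{s\sqrt{\Lambda/n},\ (s\Lambda/n)^{2/5}\}.\tag{10}$$
In particular $\pi\ell^2\le c_0$, and so $n\pi\lambda^2\ell^2\le c_0^3\Lambda$. Because $s\Lambda\le\sqrt n$, we also have $n\lambda^4m^2\ell^2\le c_0^4$ and $n\pi t^4=nt^5\le c_0^5$. Lemma 5 now gives
$$\log(1+\chi^2)\le9c_0^4+9c_0^5+\frac1Z\Big[\exp\Big(c_0^3\Lambda+\frac{e^{c_0^2\Lambda}-1}{Z}\Big)-1\Big].\tag{11}$$
The first two terms sum to less than $0.05$. The last is at most $e\,p^{\nu/16-\nu/4}$, which tends to zero. Hence $\chi^2\le1$.

Take $q=2$ and $\theta=0$. By Lemma 4(b) and (10), the two values of $P(G^*)$ differ by $b\ge c\rho_n$. The design distribution is the same in all the models, so $P(\tilde G)$ is an estimator of $P(G^*)$. Its error is at most $\Delta=P(\tilde G\triangle G^*)$. Le Cam's bound gives $\sup\mathbb E\Delta\ge c\rho_n$.

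Finally, apply (M) with $z=\Delta/(2K)$ to get
$$P\big[|\mu|1_{\tilde G\triangle G^*}\big]\ge z(\Delta-Kz)=\frac{\Delta^2}{4K}.$$
By (5) and Jensen's inequality, $\sup\mathbb E\,\mathcal E(\tilde G)\ge c\rho_n^2$. ∎

### Proof of Theorem 2

The fourth part of the sample is independent of $\hat G$. Hoeffding's maximal inequality gives
$$\mathbb E\|\hat\Sigma-\Sigma\|_{\max}\le K^2\,\mathbb E\,P(\hat G\triangle G^*)+C\sqrt{\log p/n}.\tag{12}$$
By Theorem 1 the right side is at most $C\rho_n$. The upper bounds in (ii) and (iii) follow from Lemma 3, together with $\|\hat\omega-\omega\|_1\le2KR$ and $0<\omega_1\le K$.

For the lower bounds use (9), for which $\chi^2\le1$ and $\pi\asymp\rho_n$. In each case we apply Le Cam's bound.

For (i), the two values of $\Sigma_{12}$ differ by $b$, by Lemma 4(b).

For (ii), use Lemma 4(c) with the given $q$ and $R$.

For (iii), use Lemma 4(c) with $q'=\max\{2,\lceil R^2\rceil\}$ in place of $q$. We have $R^2\le q'\le\min\{q,2R^2\}$. The models therefore belong to $\mathcal P(s,q,R)$, and the separation is at least $cR^2\pi/(1+2R^2\pi)$. ∎

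### Proof of Corollary 1

Put $n_*=n/\log p$, which tends to infinity. By Theorem 2, the two risks tend to zero exactly when $s\rho_n\to0$ and when $s^{3/2}\rho_n\to0$, respectively. These quantities are
$$s\rho_n=\min\{s^2n_*^{-1/2},\ s^{7/5}n_*^{-2/5}\},\qquad s^{3/2}\rho_n=\min\{s^{5/2}n_*^{-1/2},\ s^{19/10}n_*^{-2/5}\}.$$
Since $2/7>1/4$ and $4/19>1/5$, the second term determines the threshold in each case. ∎

### Proof of Theorem 3

Take $q=2$ and $\theta=0$ in both parts. Once $\chi^2\le1$ is established, the arguments above give a lower bound $c\pi$ for both losses.

**(i)** The upper bound follows from Theorems 1 and 2. For the lower bound use (9) with $\Lambda=1$ and $Z=1$. The derivations of (10) and (11) are unchanged. Since $c_0\le1/4$, the right side of (11) is less than $0.05+0.09<\log2$.

The matrix $P[x^\top x]$ is block diagonal with respect to $U$, $V$, the groups of $W$, and the padding coordinates. Each group has $\ell J=\ell^2$ coordinates, so its block has largest eigenvalue at most $1+\pi\ell^2\le2$. The other blocks have eigenvalues at most $4$. The models thus lie in the subclass, and $\pi\asymp\rho(1)$.

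**(ii)** Keep $\lambda=c_0\sqrt{\log p/n}$ and $Z=\lceil p^{\nu/4}\rceil$. Take $\ell=J=1$, $m=s-1$, $N=mZ$ and $\pi=t\asymp r_n$. The right side of (4) is at most $9c_0^4+9c_0^5+p^{\nu/8-\nu/4}$, so $\chi^2\le1$.

Groups are now single coordinates, so $W$ consists of independent signs in both strata. For a unit vector $v$, the variable $xv$ is the sum of a term bounded by $3$ and a weighted sum of signs with variance at most one. Hoeffding's inequality gives the required tail bound.

For the upper bound use the set $\{x:x\hat\beta>0\}$. On $\mathcal A$, Conditions (I) and (EV) give $\|\hat\beta-\beta^*\|_2\le Cr_n$. For each $u>0$, the probability of a sign error is at most
$$P(|\mu|\le u)+P(|x\hat\beta-\mu|>u)\le Ku+2e^{-cu^2/r_n^2}.$$
Take $u=Cr_n\sqrt{\log n}$, and use (12) for the matrix loss. ∎

### Proof of Theorem 4

Use Section 3.2 with
$$q=2,\quad\theta=0,\quad\ell=J=1,\quad m=s-1,\quad N=m\lceil\sqrt n\rceil,\quad\lambda=\tfrac13\sqrt{\log n/n},\quad\pi=t/\log n.$$
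Rescale $V$ to have second moment one, and rescale its coefficient inversely. This leaves $x\beta^*$ and the $U$-block unchanged.

The first two terms of (4) tend to zero. The third is at most $n^{2/9-1/2}$. Thus $\chi^2\to0$.

Put $a_0=(1-\pi)/2$. The $U$-block of $\Sigma$ is $a_0I_2$ under the null and $a_0I_2+b\mathbf 1\mathbf 1^\top$ under the alternatives. The only possibly nonzero entry of $\gamma^*_{(1)}$, the variance $\tau_1^2$, and the entry $(\Sigma^{-1})_{12}$ change in absolute value by
$$\frac{b}{a_0+b},\qquad\frac{a_0b}{a_0+b},\qquad\frac{b}{a_0(a_0+2b)},$$
respectively. Each is at least $b/2$, and $b\asymp\sqrt{s/(n\log n)}$. Le Cam's bound gives the stated error. It remains to verify the assumptions of [5].

*Boundedness and errors.* We have $1\le\|x\|_\infty\le2$, all coordinates have second moment one, and $\|\beta^*\|_1\le3$. The parameter set can be the $\ell_1$ ball of radius $3$. The normal density is bounded, smooth and Lipschitz.

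*Margin.* On the bulk, $|\mu|\ge1/2$. On the boundary, $|\mu|\ge\lambda/4$, and $\mu$ has density at most $2/t$. Hence $P(|\mu|\le z)$ vanishes for $z<\lambda/4$. For $\lambda/4\le z<1/2$ it is at most $4z/\log n\le4z/\log(1/z)$. It is therefore $O(z)$, and $o(z)$ as $z\to0$, uniformly in $n$.

*Eigenvalues and sparsity.* The eigenvalues of $P[x^\top x]$ lie in $[1-\pi,1+\pi]$, which gives the compatibility condition. The smallest eigenvalue of $\Sigma$ is $a_0$, which increases with $n$. The matrix $\Sigma$ is block diagonal, with one block for $U$, one for the support of $\beta^*$, and singletons elsewhere. So we may take $s_1=1$ and $s_j\le s$, and then $\bar s^2(\log p/n)^{1/4}\to0$. The condition number of $\Sigma$ is bounded, so the vectors $\gamma^*_{(j)}$ are bounded in $\ell_2$. The design is sub-Gaussian as in Theorem 3(ii), and hence so are the nodewise residuals.

*Censoring condition.* Let $P_n$ be the empirical measure and $S$ the support of $\beta^*$. The condition requires
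$$P_n\big((x\beta)_+-\mu_+\big)^2\ge c\,P_n(x\beta-\mu)^2$$
for all $\beta=\beta^*+\sigma v$ with $\sigma>0$, $\|v\|_1=1$ and $\|v_{S^c}\|_1\le3\|v_S\|_1$. Such vectors satisfy $\|v\|_2^2\ge1/(16s)$.

Let $z_\sigma$ be $\mu/\sigma$ truncated to $[-2,2]$. Since $|xv|\le2$,
$$h_{\sigma,v}:=\frac{(x\beta)_+-\mu_+}{\sigma}=(z_\sigma+xv)_+-(z_\sigma)_+.$$
The bulk is symmetric under $x\mapsto-x$, and $(u_+-u'_+)^2+(u_--u'_-)^2\ge(u-u')^2/2$. Thus $Ph_{\sigma,v}^2\ge\|v\|_2^2/8$, while $P(xv)^2\le2\|v\|_2^2$.

The functions $z_\sigma$ are bounded and monotone in $\mu$, so their Rademacher complexity is $O(n^{-1/2})$. That of the functions $xv$ is $O(\sqrt{\log p/n})$. By symmetrization and contraction [15], both $(P_n-P)h_{\sigma,v}^2$ and $(P_n-P)(xv)^2$ are $O_P(\sqrt{\log p/n})$, uniformly in $\sigma$ and $v$. This is $o_P(1/s)$, and the condition follows. ∎

## Appendix B. Proofs of Lemmas

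### Proof of Lemma 1

Conditions (X) and (EV) give $\|\beta^*\|_2^2\le K^3$. Let $\mathcal N$ be the set of vectors with at most $s$ nonzero entries, all in $(ns)^{-1}\mathbb Z\cap[-K^2,K^2]$. Then $\log|\mathcal N|\le Cs\log p$. Some $\bar\beta\in\mathcal N$ satisfies $\|\bar\beta-\beta^*\|_1\le1/n$.

Let $g$ be truncation to $[0,K+1]$. Let $\hat\beta$ minimize $P_n|y-g(x\beta)|$ over $\mathcal N$, where $P_n$ is the empirical measure of the first part. Put
$$D_\beta=g(x\beta)-\mu_+,\qquad L_\beta=|y-g(x\beta)|-|y-\mu_+|,$$
so that $|L_\beta|\le|D_\beta|\le K+1$. For $u\ge0$ we have $P(y\le u\mid x)=F(u-\mu)$. Therefore
$$P[L_\beta\mid x]=\int_{\mu_+}^{g(x\beta)}\{2F(u-\mu)-1\}\,du\ge\frac2K\int_0^{|D_\beta|}\min\{v,1\}\,dv\ge\frac{D_\beta^2}{K(K+1)}.$$
In particular $PL_\beta^2\le K(K+1)PL_\beta$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
$$PL_\beta\le2P_nL_\beta+Cr_n^2\qquad\text{for all }\beta\in\mathcal N.$$
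Since $P_nL_{\hat\beta}\le P_nL_{\bar\beta}\le K/n$, we obtain $PD_{\hat\beta}^2\le Cr_n^2$.

Write $\delta=\hat\beta-\beta^*$. On $\{\mu\ge1/2\}$,
$$|D_{\hat\beta}|\ge\min\{|x\delta|,\tfrac12\}\ge|x\delta|\min\Big\{1,\frac1{2K\|\delta\|_1}\Big\}.$$
Using (EV) and $\|\delta\|_1^2\le2s\|\delta\|_2^2$, we get
$$\min\Big\{\|\delta\|_1,\frac1{2K}\Big\}^2\le2sK\,PD_{\hat\beta}^2\le\frac{Cs^2\log p}{n}.$$
The right side is at most $C/\log n$. For large $n$ it follows that $\|\delta\|_1\le d_n$. Then $|x\delta|\le1/8$, so $D_{\hat\beta}=x\delta$ on $\{\mu\ge1/8\}$. This proves (I).

Now let $\hat\beta$ be any value that satisfies the two bounds in (I), and put $B=\{x:x\hat\beta\ge1/4\}$. Then $\{\mu\ge1/2\}\subset B\subset\{\mu\ge1/8\}$. Conditions (X) and (EV) give $P(B)\ge K^{-3}$. Hence
$$\big|P(y\le x\hat\beta+\tfrac12\mid B)-\alpha\big|=\big|P[F(\tfrac12+x\delta)-F(\tfrac12)\mid B]\big|\le K\,P[\,|x\delta|\mid B\,]\le Cr_n.$$
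Apply Hoeffding's inequality to the numerator and denominator of $\hat\alpha$. With probability at least $1-1/n$, the fraction $\hat\alpha$ is within $C\sqrt{\log n/n}\le Cr_n$ of this conditional probability. ∎

### Proof of Lemma 2

The vector $\beta^*$ is feasible. For feasible $\beta$, write $\delta=\beta-\beta^*$ and
$$L_\beta=1_T\big\{\phi(y-\tfrac12-x\beta)-\phi(y-\tfrac12-\mu)\big\}.$$
On $T$ we have $|x\beta|,|\mu|\le3Kd_n\le1/2$ and $|x\delta|\le1/2$. The fitted quantiles are thus nonnegative, so censoring does not affect them. For $x\in T$,
$$P[L_\beta\mid x]=\int_0^{x\delta}\{F(\tfrac12+v)-\hat\alpha\}\,dv\ge\frac{(x\delta)^2}{2K}-|\hat\alpha-\alpha||x\delta|\ge\frac{(x\delta)^2}{4K}-K(\hat\alpha-\alpha)^2.$$
Let $P_{n'}$ be the empirical measure of the new observations. Since $P_{n'}L_{\tilde\beta}\le0$,
$$P\big[1_T(x\tilde\beta-\mu)^2\big]\le Cr_n^2P(T)+4K\sup_\beta\,(P-P_{n'})L_\beta.$$

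The function $\phi$ is 1-Lipschitz, and $\|\delta\|_1\le2d_n$. Let $\sigma_i$ be independent signs. Symmetrization and contraction [15] give
$$\mathbb E\sup_\beta\,(P-P_{n'})L_\beta\le\frac{Cd_n}{n'}\,\mathbb E\Big\|\sum_i\sigma_i1_T(x_i)x_i\Big\|_\infty\le Cd_n\sqrt{\frac{P(T)\log p}{n'}}.$$
For the last step, condition on the $x_i$ and bound the expected maximum by $K\{2\log(2p)\sum_i1_T(x_i)\}^{1/2}$, then use Jensen's inequality. The lemma follows from $d_n\sqrt{\log p/n}=C_1r_n^2$ and $P(T)\le\sqrt{P(T)n/n'}$. ∎

### Proof of Lemma 3

Let $\Delta=\hat\omega-\omega$, and let $S$ be the support of $\omega$. Put $u=\|\Delta\|_1/(4Kq)$ and $u'=\|\Sigma\Delta\|_\infty$.

For feasible $v$, the norms $\|\hat\Sigma v-e_1\|_\infty$ and $\|\Sigma(v-\omega)\|_\infty$ differ by at most $KR\eta$. Also $\|\omega\|_1-\|\hat\omega\|_1\le2\|\Delta_S\|_1-\|\Delta\|_1$. Comparing the objective in (3) at $\hat\omega$ and at $\omega$ gives
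$$u+u'\le2KR\eta+\frac{\|\Delta_S\|_1}{2Kq}.$$
Since $\Sigma\succeq I/K$,
$$\|\Delta_S\|_1^2\le qK\,\Delta^\top\Sigma\Delta\le qK\|\Delta\|_1u'=4K^2q^2uu'.$$
The last term of the preceding inequality is therefore at most $\sqrt{uu'}\le(u+u')/2$. Hence $u+u'\le4KR\eta$, which gives the first two claims. The third follows from $|\Delta_1|=|\omega^\top\Sigma\Delta|\le KRu'$. ∎

### Proof of Lemma 4

**The bulk covariance of $U$.** Call this matrix $M$, and put $h=E|\xi_2+\dots+\xi_q|$. Khintchine's inequality gives
$$\sqrt q/2\le\sqrt{(q-1)/2}\le h\le\sqrt q.$$
The coordinates $U_2,\dots,U_q$ are orthonormal, and each has covariance $-\theta h/(q-1)$ with $U_1$. Let $\sigma^2$ be the residual variance in the linear regression of $U_1$ on them. Then $1\le\sigma^2\le EU_1^2\le2$.

The matrix $M$ acts as the identity on the orthogonal complement of $\mathrm{span}\{e_1,\mathbf 1\}$. On this span it has trace at most $3$ and determinant $\sigma^2\ge1$. Its eigenvalues therefore lie in $[1/3,3]$. Moreover,
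$$M^{-1}e_1=\sigma^{-2}\Big(1,\frac{\theta h}{q-1},\dots,\frac{\theta h}{q-1}\Big)^{\top}.\tag{13}$$

**(a)** We have $\|x\|_\infty\le2$ and $|x\delta|\le\lambda m\ell\le1/2$, which gives (X). Condition (E) holds for the normal density.

The density of $V$ is at most $1/2$ on the bulk and at most $2/(\lambda\ell k)\le2/t$ on the boundary. In each stratum $V$ is independent of $W$. Since $\pi\le t$, the variable $\mu$ has density at most $5/2$, which gives (M).

On the bulk, $\mu$ has the sign of $V$ and $|\mu|\ge1/2$. The bulk points with $V>0$ contribute $\frac{1-\pi}2\,\mathrm{diag}(M,\frac73,I)$ to the matrix in (EV). As $\pi\le1/2$, this is at least $I/12$.

**(b)** The bulk contributes the same amount to $P(G^*)$ and to $\Sigma$ in every model. Under the null, no boundary point lies in $G^*$.

Under an alternative, a boundary point has $\mu=\lambda\ell(S_m-I-I')$, where $S_m$ is a sum of $m$ independent signs. The boundary mass in $G^*$ is thus
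$$b=\pi P(S_m\ge I+1)=\frac\pi k\,E\min\{(S_m)_+,k\}.$$
The Paley–Zygmund inequality and symmetry give $P(S_m\ge\sqrt m/2)\ge3/32$. Since $k\le2\sqrt m$, we get $b\ge3\pi/128\ge\pi/50$.

Within each stratum, $U$ has mean zero and is independent of the other coordinates, and hence of $\mu$. This gives the stated block structure, with $A=\frac{1-\pi}2M$.

**(c)** Both $\omega^0$ and $\omega^1$ are supported on $U$. By (13), $\omega^0=A^{-1}e_1$ has nonnegative entries, and
$$\Gamma:=\mathbf 1^\top\omega^0=\|\omega^0\|_1=\frac{2(1+\theta h)}{(1-\pi)\sigma^2}\in[R/2,\ 8R].$$
Put $D=\mathbf 1^\top A^{-1}\mathbf 1$, which lies in $[2q/3,12q]$. The Sherman–Morrison formula gives
$$\omega^0-\omega^1=\frac{b\,\Gamma}{1+bD}\,A^{-1}\mathbf 1.$$
The eigenvalue bounds on $M$ give $\|A^{-1}\mathbf 1\|_1\le9D$. Hence $\|\omega^1\|_1\le10\Gamma\le80R\le KR$. Finally,
$$\|\omega^0-\omega^1\|_1\ge\mathbf 1^\top(\omega^0-\omega^1)=\frac{\Gamma\,bD}{1+bD},\qquad\omega^0_1-\omega^1_1=\frac{b\,\Gamma^2}{1+bD}.$$
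The two separations follow from $b\asymp\pi$, $D\asymp q$ and $\Gamma\asymp R$. ∎

### Proof of Lemma 5

Let $\delta$ and $\delta'$ be independent draws from the prior. For standard normal errors,
$$1+\chi^2=E_{\delta,\delta'}\big[P\,e^{(x\delta)(x\delta')}\big]^n.$$

Let $X$ and $X'$ be weighted sums of independent signs, each with variance $v\le1/4$. They may depend on each other. We use three facts:

- $e^u\le1+u+u^2e^{|u|}/2$;
- $|XX'|\le(X^2+X'^2)/2$, and $u^2e^u$ is increasing and convex on $[0,\infty)$;
- the even moments of $X$ and $X'$ are at most those of $Y\sim N(0,v)$.

They give
$$Ee^{XX'}\le1+EXX'+\tfrac12E[Y^4e^{Y^2}]=1+EXX'+\tfrac32v^2(1-2v)^{-5/2}\le1+EXX'+9v^2.$$

Let $H$ be the number of coordinates shared by the supports of $\delta$ and $\delta'$. Let $H'$ be the number of indices $a$ with $g_a=g'_a$. On the bulk, $x\delta$ and $x\delta'$ have variance $\lambda^2m\ell$ and covariance $\lambda^2H$. On the boundary they have variance $t^2$ and covariance $\lambda^2\ell^2H'$. Both variances are at most $1/4$. Therefore
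$$1+\chi^2\le\exp\big(9n\lambda^4m^2\ell^2+9n\pi t^4\big)\ E\exp\big(n\lambda^2H+n\pi\lambda^2\ell^2H'\big).$$

The contributions of different indices $a$ to $(H,H')$ are independent. Each is $(0,0)$ with probability $1-1/N$. Otherwise it is $(B,1)$, where $B$ is binomial with parameters $\ell$ and $1/J$. The last expectation thus equals
$$\Big\{1+\frac1N\Big[e^{n\pi\lambda^2\ell^2}\Big(1+\frac{e^{n\lambda^2}-1}J\Big)^\ell-1\Big]\Big\}^m.$$
Taking logarithms and using $\log(1+u)\le u$ gives (4). ∎
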